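# A Short Proof of the Fuzzy Approximation Theorem for Bounded-Support and Gaussian Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kosko's theorem says that additive fuzzy systems uniformly approximate every continuous map from a compact subset of $\mathbb R^n$ to $\mathbb R^p$. We prove it by adding up one inequality over the rules. The if-part sets can have any prescribed shape that stays away from zero near the origin and decays as $o(|u|^{-n})$. So the same few lines treat triangles, trapezoids, rectangles, and Gaussians. They need no overlap geometry, no Stone–Weierstrass theorem, and no tail series. For sets of bounded support they reduce to the classical partition-of-unity argument.**

## I. Fuzzy Approximation as a Rule Count

An additive fuzzy system averages the outputs of its rules. Rules near the input give nearly the right output. Rules far from the input may give a wrong output but fire weakly. It takes $O(h^{-n})$ rules of width $h$ to cover a compact domain in $\mathbb R^n$. Each far rule fires to degree $o(h^n)$ if the sets decay fast enough. So the far rules together fire to degree $o(1)$. This count is the whole proof.

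Kosko [4] proves the theorem with a cover by cubes whose corners lie at the midpoints of their neighbors. He compares function values across the overlaps and traps the output among the centroids of at most $2^n$ nearby rules. He also states that the theorem includes Gaussian systems. That case needs more than the trapping step because every Gaussian rule fires at every input. We take the full theorem to include both kinds of sets.

Earlier proofs for sets of bounded support can be very short. The normalized sets form a partition of unity, and an average of nearby function values stays near the true value. This argument is classical. Castro [2] and Zeng and Singh [12] use such locality for fuzzy systems, and Zappala [11] gives a recent general form. Watkins [10] has a still shorter argument if the sets may have any form: two rules represent a bounded scalar function exactly (see also [5]). But his if-part sets are affine copies of that function. Neither argument treats Gaussian if-part sets.

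The Gaussian proofs take more steps. Wang and Mendel [9] build an algebra of fuzzy systems and apply the Stone–Weierstrass theorem. Mao, Li, and Zhang [7] extend universal approximation to shifts and dilations of a general basis function. Direct proofs for related models use two scales. Liu *et al.* [6] choose a grid and then tune a softmax so that it nearly selects one cell. Cai, Jiang, and Cao [1] let each Gaussian span a growing number of cells and count lattice points to bound the denominator.

The proof below uses one scale and makes no calculation specific to Gaussians. One rule bounds the denominator. The number of rules times the largest tail value bounds the far terms. We know of no proof of the full theorem that is as simple. We do not claim to shorten the partition-of-unity argument or Watkins's identity in the narrower cases that they treat. Nor is the tail estimate a new idea. It adapts an estimate from kernel statistics [3], [8], as Section IV explains.

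## II. Additive Systems and Their Set Shapes

Let $|\cdot|$ denote the maximum norm on $\mathbb R^n$ and on $\mathbb R^p$. Fix a then-part shape $b:\mathbb R^p\to[0,1]$ with finite positive volume $V=\int b$, finite first moment, and centroid $0$. Rule $j$ has an if-part set $a_j:\mathbb R^n\to[0,1]$ and the then-part set $b(y-y_j)$. An additive system with $m$ rules of unit weight maps the input $x$ to the set

$$B(y)=\sum_{j=1}^m a_j(x)\,b(y-y_j). \tag{1}$$

Its output $F(x)$ is the centroid of $B$. The $j$th term in (1) has volume $Va_j(x)$ and first moment $Va_j(x)y_j$. So

$$F(x)=\frac{\int yB(y)\,dy}{\int B(y)\,dy}=\frac{\sum_j a_j(x)\,y_j}{\sum_j a_j(x)} \tag{2}$$

whenever some rule fires.

The if-part sets will be shifted and scaled copies of one shape $a:\mathbb R^n\to[0,1]$. We assume that

$$a(u)\ge\alpha>0\ \text{ for }|u|\le1,\qquad \tau(s):=\sup_{|u|\ge s}|u|^n a(u)\to0\ \text{ as }s\to\infty. \tag{3}$$

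Any shape that stays away from zero near the origin meets the first condition after a fixed dilation. Bounded support or Gaussian decay gives the second. So (3) admits triangles, trapezoids, rectangles, and Gaussians, with the input coordinates combined by product or by minimum.

## III. Uniform Approximation

Let $X\subset\mathbb R^n$ be nonempty and compact and let $f:X\to\mathbb R^p$. Cut $\mathbb R^n$ into a grid of half-open cubes of side $h\le1$. Pick one point $c_j\in X$ from each cube that meets $X$. This gives $m\le(D+2)^nh^{-n}$ points, where $D$ is the diameter of $X$. Let $F_h$ be the system (2) with the rules

$$a_j(x)=a\!\left(\frac{x-c_j}{h}\right),\qquad y_j=f(c_j). \tag{4}$$

The only outside fact that we use is that a continuous function on a compact subset of $\mathbb R^n$ is bounded and uniformly continuous.

*Theorem:* If $f$ is continuous on the compact set $X$ and the shape $a$ obeys (3), then the additive fuzzy systems $F_h$ are defined on all of $X$ and converge uniformly to $f$ as $h\to0$.

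*Proof:* Each $x\in X$ shares a cube with some $c_j$. So $\sum_j a_j(x)\ge\alpha$.

Fix $\varepsilon>0$. Choose $\delta>0$ so that $|f(c)-f(x)|<\varepsilon$ for all $x,c\in X$ with $|x-c|<\delta$. If instead $|x-c_j|\ge\delta$, then $a_j(x)\le(h/\delta)^n\tau(\delta/h)=o(h^n)$. Since $f$ is bounded, in either case

$$a_j(x)\,|f(c_j)-f(x)|\le\varepsilon\,a_j(x)+o(h^n) \tag{5}$$

uniformly in $x$ and $j$. Add these $O(h^{-n})$ inequalities and divide by $\sum_j a_j(x)\ge\alpha$:

$$|F_h(x)-f(x)|\le\frac{\sum_j a_j(x)\,|f(c_j)-f(x)|}{\sum_j a_j(x)}\le\varepsilon+o(1)$$

uniformly on $X$. $\square$

The proof also gives an error bound. Let $M$ be the diameter of $f(X)$. Let $\omega(\delta)$ be the supremum of $|f(x)-f(c)|$ over $x,c\in X$ with $|x-c|<\delta$. Keeping the constants in (5) gives, for every $\delta>0$,

$$\sup_{x\in X}|F_h(x)-f(x)|\le\omega(\delta)+\frac M\alpha\left(\frac{D+2}{\delta}\right)^{n}\tau(\delta/h). \tag{6}$$

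If $a$ vanishes for $|u|\ge R$, then $\delta=Rh$ removes the last term. The error is then at most $\omega(Rh)$.

Kosko notes several variants of his theorem. They follow as well.

*Unequal weights and volumes.* These multiply the terms $a_j(x)$ in (2) by positive factors. Suppose that the factors lie in an interval $[v,v']$ with $v>0$ that does not depend on $h$. Multiply (5) by them before adding. Then the last term in (6) grows by at most the factor $v'/v$.

*Correlation-minimum encoding.* Here rule $j$ contributes $\min(a_j(x),b(y-y_j))$ to (1). Assume that $b$ is symmetric, as in [4]. A fired set then has centroid $y_j$ and volume $W(a_j(x))$, where $W(t)=\int\min(t,b(y))\,dy$. So the system is (2) with the new shape $\tilde a=W(a)/V$. The bound $\min(t,b)\ge tb$ gives $\tilde a\ge a$ and hence the first condition in (3). The second condition holds in each of these cases:

- The shape $a$ has bounded support, since $W(0)=0$.
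- The shape $b$ has bounded support, since $W(t)=O(t)$.
- Both shapes are Gaussian, since $W(t)\le\sqrt t\int\sqrt b$.

*Other defuzzifiers.* Suppose that $a$ vanishes for $|u|\ge R$. Then the centroid of each fired rule lies within $\omega(Rh)$ of $f(x)$. So does any output that lies in each coordinate between the least and greatest fired centroids.

*Discrete sets.* The proof uses no continuity of $a$ or $b$. Both can be step functions given by finite fit vectors, subject to the conditions of Section II. If discretizing $b$ moves its centroid by a vector $\gamma$, then (2) shows that the output moves by just $\gamma$.

## IV. Fuzzy Systems as Kernel Estimators

The system $F_h$ is a kernel regression estimate built from the samples $(c_j,f(c_j))$. Parzen [8] uses the one-dimensional form of the decay condition in (3) to discard far terms in density estimation. Greblicki, Krzyżak, and Pawlak [3] use conditions like both parts of (3) to prove pointwise consistency of regression from random samples. Section III is a finite and deterministic form of that reasoning. One exact sample per cube removes the probability theory and makes the bound uniform.

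No smaller exponent can replace $n$ in (3) for the rules (4). Take $X=[0,1]^n$, $f(x)=|x|$, and $a(u)=(1+|u|)^{-q}$ with $0\le q<n$. Take $h=1/N$ and the centers $k/N$ for $k\in\{0,\dots,N\}^n$. There are $d_l=(l+1)^n-l^n\sim nl^{n-1}$ indices $k$ with $|k|=l$. So

$$F_h(0)=\frac{\sum_{l=0}^N d_l(1+l)^{-q}\,l/N}{\sum_{l=0}^N d_l(1+l)^{-q}}\longrightarrow\frac{n-q}{n-q+1}\ne f(0). \tag{7}$$

Thus rules that sample the function in this way need some condition on their tails.

## V. Conclusion

The fuzzy approximation theorem follows from a comparison of two rates. The number of rules is $O(h^{-n})$. A far rule fires to degree $o(h^n)$ if its shape obeys (3). Some near rule always fires to a fixed positive degree. So the near rules control the average for Gaussian sets and for sets of bounded support alike.
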